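\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,urlcolor=blue,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage{a4wide}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\renewcommand{\theenumi}{\roman{enumi}}
\renewcommand{\labelenumi}{\textup{(\theenumi)}}

\newcommand{\N}{\mathbb N}
\newcommand{\abs}[1]{\left\vert#1\right\vert}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\ceil}[1]{\left\lceil#1\right\rceil}

\title{A short proof of quantitative asymptotic and $T$-asymptotic regularity
for the inexact generalized Halpern iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent
We give a short, self-contained proof of the theorems of Dumitru and Leu\c stean on rates of
asymptotic and $T$-asymptotic regularity for the inexact generalized Halpern iteration in normed
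spaces. The orbit is bounded by a convexity argument, and both kinds of regularity are then read
off from one inequality. The proof gives more than the original statements: the hypothesis
$\sum_n(1-\alpha_n-\beta_n-\delta_n)<\infty$ can be removed, and their rates of asymptotic
regularity are, without any change, rates of $T$-asymptotic regularity.
\end{abstract}

\section{Introduction}

Let $T:X\to X$ be a nonexpansive mapping of a normed space $X$, having at least one fixed point,
and let $f:X\to X$ be a contraction with constant $\rho\in[0,1)$. Dumitru and Leu\c stean
\cite{DumLeu26} introduced the \textit{inexact generalized Halpern iteration}
\begin{equation}\label{iteration}
x_0\in X,\qquad x_{n+1}=\delta_nf(x_n)+\alpha_nx_n+\beta_nTx_n+r_n,
\end{equation}
where $r_n\in X$ and the weights $\alpha_n,\beta_n,\delta_n\ge 0$ have sum at most $1$.
It includes the iteration of Kanzow and Shehu \cite{KanShe17}, in which $f$ is constant, and the
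sequential averaging method (SAM) \cite{Xu04,SabSht17}, in which $\alpha_n=0$,
$\beta_n=1-\delta_n$ and $r_n=0$.

One calls $(x_n)$ asymptotically regular, respectively $T$-asymptotically regular, when
\[
\lim_{n\to\infty}\norm{x_n-x_{n+1}}=0,\qquad\text{respectively}\qquad
\lim_{n\to\infty}\norm{x_n-Tx_n}=0.
\]
For parameters of bounded variation, Theorems 4.1 and 4.2 of \cite{DumLeu26} give explicit rates
$\Phi,\Phi^*$ for the first limit and, when $\beta_n\to1$, rates $\Psi,\Psi^*$ for the second.
The rate $\Psi$ has since been used in \cite{DumLeu26b} to compute rates of metastability.
The proof in \cite{DumLeu26}, the only one we know of, rests on nine auxiliary results, four of
them quoted from other papers. It bounds the orbit by summing the defects
$1-\alpha_n-\beta_n-\delta_n$, transforms the given moduli so that quantitative forms of Xu's lemma
\cite{Xu02} apply to $\norm{x_n-x_{n+1}}$, and then treats $\norm{x_n-Tx_n}$ by a second
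quantitative argument, with two further moduli.

Our main result, Theorem \ref{thm-main}, contains both theorems, with their exact rates
(Corollary \ref{cor-DL}). Its proof uses two short lemmas and no outside result. The
simplification comes from two observations.
\begin{enumerate}
\item The defect is the weight of the point $0$ in a convex combination of $f(x_n)$, $x_n$,
$Tx_n$ and $0$. In an invariant ball that contains the origin it produces no error. So the defects
need not be tracked, and the hypothesis that they are summable disappears.
\item Write \eqref{iteration} as $x_{n+1}=F_nx_n$. The two quantities to be estimated are the
cases $j=n$ and $j\to\infty$ of $\norm{x_n-F_jx_n}$. Starting from an index $m$, the estimate for
$j=n$ uses the variation of the parameters only between $m$ and $n$, whereas a Cauchy modulus
controls it from $m$ to infinity. The unused part covers the passage from $F_n$ to $T$. So the
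second quantitative argument disappears, together with its moduli, and $\Phi,\Phi^*$ serve for both
limits.
\end{enumerate}

The remaining ingredients are known. The recurrence for consecutive differences under a bounded
variation condition goes back to Wittmann \cite{Wit92}; see \cite{Xu04} for the viscosity case.
Unrolling it into a product and a sum, and estimating these, is the usual way of proving
quantitative forms of Xu's lemma \cite{Leu07,Koh11,KohLeu12}; we carry out the few lines required
directly on the given moduli. The constant $K_p^0$ below and the formulas for the rates are those of
\cite{DumLeu26}. Telescoping a sequence of mappings with summable differences to its limit is
familiar from the work of Aoyama, Kimura, Takahashi and Toyoda \cite{AKTT07}. The closest short
argument that we know is due to Chen \cite[Section 3.2]{Che26}, who tracks the residual of the
current contraction for the Halpern iteration with $\delta_n=2/(n+2)$ and passes to $T$ in a
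separate last step.

Section \ref{sec-examples}, which is not needed for the main theorems, gives quadratic and linear
rates for parameters whose defects need not be summable.

\medskip

\noindent\textbf{Notation:} $\N=\{0,1,\dots\}$ and $\N^*=\{1,2,\dots\}$. We write
$\operatorname{Fix}(T)$ for the fixed point set of $T$, and $g^+(n)=\max_{i\le n}g(i)$ for
$g:\N\to\N$. Empty sums equal $0$ and empty products equal $1$.

\section{Quantitative notions}

Consider a sequence $(a_n)\subseteq[0,\infty)$. A mapping $\varphi:\N\to\N$ is called
\begin{enumerate}
\item a \textit{rate of convergence} of $(a_n)$ to $0$ if $a_n\le\frac1{k+1}$ for all $k\in\N$ and
$n\ge\varphi(k)$;
\item a \textit{Cauchy modulus} of $\sum_n a_n$ if $\sum_{i>\varphi(k)}a_i\le\frac1{k+1}$ for all
$k\in\N$;
\item a \textit{rate of divergence} of $\sum_n a_n$ if $\sum_{i=0}^{\varphi(k)}a_i\ge k$ for all
$k\in\N$.
\end{enumerate}
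Since the terms are nonnegative, (ii) is equivalent to the definition by finite sums in
\cite{DumLeu26}. Rates of asymptotic regularity and of $T$-asymptotic regularity are rates of
convergence to $0$ of $(\norm{x_n-x_{n+1}})$ and of $(\norm{x_n-Tx_n})$, respectively.

\section{The generalized Halpern iteration}\label{sec-iteration}

From now on, $X$, $T$, $f$, $\rho$ and the parameters are as in the Introduction, $(x_n)$ is given
by \eqref{iteration}, and $\sum_n\norm{r_n}<\infty$. Fix $p\in\operatorname{Fix}(T)$ and any
$K\in\N^*$ such that
\begin{equation}\label{def-K}
K\ge 2K_p^0+\sum_{n=0}^\infty\norm{r_n},\qquad\text{where}\quad
K_p^0=\max\left\{\norm{x_0-p},\frac{\norm{f(p)-p}}{1-\rho},\norm{p}\right\}.
\end{equation}

\begin{lemma}\label{lem-bound}
$\norm{x_n},\norm{Tx_n},\norm{f(x_n)}\le K$ for every $n\in\N$.
\end{lemma}

\begin{proof}
Let $B_n$ be the closed ball with centre $p$ and radius $t_n=K_p^0+\sum_{i<n}\norm{r_i}$.
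It contains $0$, and $T$ and $f$ map it into itself, because for $x\in B_n$
\[
\norm{Tx-p}\le\norm{x-p}\le t_n,\qquad \norm{f(x)-p}\le\rho t_n+(1-\rho)K_p^0\le t_n.
\]
We have $x_0\in B_0$. If $x_n\in B_n$, then $x_{n+1}-r_n$ is a convex combination of the points
$f(x_n),x_n,Tx_n,0$ of $B_n$, so $x_{n+1}\in B_n+r_n\subseteq B_{n+1}$. Hence
$x_n,Tx_n,f(x_n)\in B_n$ for all $n$, and their norms are at most $\norm{p}+t_n\le K$.
\end{proof}

\subsection{Main technical lemma}

For $n\in\N$ and $x\in X$, put
\begin{align*}
F_nx&=\delta_nf(x)+\alpha_nx+\beta_nTx+r_n,\qquad\qquad q_n=1-(1-\rho)\delta_n\in[0,1],\\
c_n&=K\bigl(\abs{\delta_n-\delta_{n+1}}+\abs{\alpha_n-\alpha_{n+1}}+\abs{\beta_n-\beta_{n+1}}\bigr)
+\norm{r_n-r_{n+1}}.
\end{align*}

\begin{lemma}\label{lem-main}
Whenever $0\le m\le n\le j$,
\begin{equation}\label{main-ineq}
\norm{x_n-F_jx_n}\le 2K\prod_{i=m+1}^{n}q_i+\sum_{i=m}^{j-1}c_i.
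\end{equation}
\end{lemma}

\begin{proof}
The mapping $F_i$ is $q_i$-Lipschitz, as $\rho\delta_i+\alpha_i+\beta_i\le q_i$, and
Lemma \ref{lem-bound} gives $\norm{F_ix_l-F_{i+1}x_l}\le c_i$ for all $i,l\in\N$.
Write $D(l,i)=\norm{x_l-F_ix_l}$. Since $x_{i+1}=F_ix_i$, the triangle inequality yields
\begin{align}
D(i+1,i+1)&\le\norm{F_ix_i-F_{i+1}x_i}+\norm{F_{i+1}x_i-F_{i+1}x_{i+1}}
\le c_i+q_{i+1}D(i,i),\label{step-1}\\
D(n,i+1)&\le c_i+D(n,i).\label{step-2}
\end{align}
Start from $D(m,m)=\norm{x_m-x_{m+1}}\le2K$. Apply \eqref{step-1} for $m\le i<n$, using
$q_{i+1}\le1$ on the accumulated sum, and then \eqref{step-2} for $n\le i<j$.
\end{proof}

\subsection{Quantitative hypotheses}

We use the following conditions, labelled as in \cite{DumLeu26}.

\medskip

\begin{tabular}{ll}
(Q1$\delta_n$) & $\sigma_1$ is a rate of divergence of $\sum_n\delta_n$;\\[1.5mm]
(Q1$^*\delta_n$) & $\sigma_1^*:\N\times\N\to\N$ is such that, for all $m,k\in\N$,\\[1mm]
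& $\sigma_1^*(m,k)\ge m$ and $\prod_{i=m}^{\sigma_1^*(m,k)}q_{i+1}\le\frac1{k+1}$;\\[1.5mm]
(Q2$\delta_n$) & $\sigma_2$ is a Cauchy modulus of $\sum_n\abs{\delta_n-\delta_{n+1}}$;\\[1.5mm]
(Q1$\alpha_n$) & $\theta_1$ is a Cauchy modulus of $\sum_n\abs{\alpha_n-\alpha_{n+1}}$;\\[1.5mm]
(Q1$\beta_n$) & $\gamma_1$ is a Cauchy modulus of $\sum_n\abs{\beta_n-\beta_{n+1}}$;\\[1.5mm]
(Q1$r_n$) & $\lambda_1$ is a Cauchy modulus of $\sum_n\norm{r_n-r_{n+1}}$.
\end{tabular}

\section{Main theorems}

We remain in the setting of Section \ref{sec-iteration}. In particular, $K$ is any positive integer
satisfying \eqref{def-K}.

\begin{theorem}\label{thm-main}
Suppose that (Q2$\delta_n$), (Q1$\alpha_n$), (Q1$\beta_n$) and (Q1$r_n$) hold, and let
\[
\chi(k)=\max\bigl\{\sigma_2(6K(k+1)-1),\,\theta_1(6K(k+1)-1),\,\gamma_1(6K(k+1)-1),\,
\lambda_1(2k+1)\bigr\}.
\]
Suppose also that either (Q1$\delta_n$) holds and $\Sigma=\Phi$, or (Q1$^*\delta_n$) holds and
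$\Sigma=\Phi^*$, where
\begin{align*}
\Phi(k)&=\sigma_1^+\left(\ceil{\frac{\chi(2k+1)+1+\ceil{\ln(4K(k+1))}}{1-\rho}}+1\right),\\
\Phi^*(k)&=\sigma_1^*\bigl(\chi(2k+1)+1,\,4K(k+1)-1\bigr)+1.
\end{align*}
Then
\begin{enumerate}
\item $\Sigma$ is a rate of asymptotic regularity of $(x_n)$;
\item if $\lim\limits_{n\to\infty}\beta_n=1$, the same $\Sigma$ is a rate of $T$-asymptotic
regularity of $(x_n)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $k\in\N$, $n\ge\Sigma(k)$ and $m=\chi(2k+1)+1$. The four Cauchy moduli give
\begin{equation}\label{sum}
\sum_{i=m}^\infty c_i\le\frac{3K}{12K(k+1)}+\frac1{4(k+1)}=\frac1{2(k+1)}.
\end{equation}
Moreover,
\begin{equation}\label{product}
n>m\qquad\text{and}\qquad\prod_{i=m+1}^nq_i\le\frac1{4K(k+1)}.
\end{equation}
For $\Sigma=\Phi^*$ this is (Q1$^*\delta_n$), as all factors lie in $[0,1]$. For $\Sigma=\Phi$, put
$\ell=\ln(4K(k+1))>0$. Then (Q1$\delta_n$) gives
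\[
\sum_{i=0}^n\delta_i\ge\frac{m+\ell}{1-\rho}+1\ge m+1+\frac{\ell}{1-\rho}.
\]
As $\delta_i\le1$, this forces $n>m$ and $(1-\rho)\sum_{i=m+1}^n\delta_i\ge\ell$, so
\eqref{product} follows from $q_i\le e^{-(1-\rho)\delta_i}$.

Inserting \eqref{sum} and \eqref{product} in \eqref{main-ineq}, we obtain
\[
\norm{x_n-F_jx_n}\le\frac1{k+1}\qquad\text{for all }j\ge n.
\]
The case $j=n$ is (i). For (ii), keep $n$ fixed and let $j\to\infty$. Since $\beta_j\to1$,
$\alpha_j+\delta_j\le1-\beta_j\to0$ and $r_j\to0$, we have $F_jx_n\to Tx_n$.
\end{proof}

The original statements are special cases.

\begin{corollary}[{\cite[Theorems 4.1 and 4.2]{DumLeu26}}]\label{cor-DL}
In addition to the hypotheses of Theorem \ref{thm-main}, let $\lambda_2$ be a Cauchy modulus and
$M_r\in\N$ an upper bound of $\sum_n\norm{r_n}$, and suppose that
\begin{equation}\tag{Q0}
\sum_{n=0}^\infty(1-\alpha_n-\beta_n-\delta_n)\le M_{\alpha,\beta,\delta}
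\quad\text{for some }M_{\alpha,\beta,\delta}\in\N.
\end{equation}
Define $\chi$ and $\Sigma$ with $K_p=\ceil{(2+M_{\alpha,\beta,\delta})K_p^0}+M_r+1$ in the role of
$K$. Then $\Sigma$ is a rate of asymptotic regularity of $(x_n)$. If $(1-\beta_n)$ converges to $0$
with rate $\gamma_2$, then
\begin{equation}\label{Psi}
k\mapsto\max\bigl\{\Sigma(3k+2),\,\gamma_2(6K_p(k+1)-1),\,\lambda_2(3k+2)+1\bigr\}
\end{equation}
is a rate of $T$-asymptotic regularity of $(x_n)$.
\end{corollary}

\begin{proof}
The integer $K_p$ satisfies \eqref{def-K}, so Theorem \ref{thm-main} applies. By its part (ii),
$n\ge\Sigma(3k+2)$ already implies $\norm{x_n-Tx_n}\le\frac1{3(k+1)}$.
\end{proof}

The mapping \eqref{Psi} is the rate $\Psi$ of \cite{DumLeu26} when $\Sigma=\Phi$, and the rate
$\Psi^*$ when $\Sigma=\Phi^*$. The qualitative result \cite[Theorem 4.3]{DumLeu26} follows too,
again without (Q0).

\begin{theorem}\label{thm-qualitative}
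Suppose that
\begin{enumerate}
\item $\sum_n\abs{\delta_n-\delta_{n+1}}$, $\sum_n\abs{\alpha_n-\alpha_{n+1}}$,
$\sum_n\abs{\beta_n-\beta_{n+1}}$ and $\sum_n\norm{r_n}$ are finite;
\item $\lim\limits_{n\to\infty}\beta_n=1$;
\item $\sum_n\delta_n=\infty$, or $\prod_{i=m}^\infty q_{i+1}=0$ for every $m\in\N$.
\end{enumerate}
Then $\lim\limits_{n\to\infty}\norm{x_n-x_{n+1}}=\lim\limits_{n\to\infty}\norm{x_n-Tx_n}=0$.
\end{theorem}

\begin{proof}
We have $\sum_n\norm{r_n-r_{n+1}}\le2\sum_n\norm{r_n}<\infty$. Hence the four Cauchy moduli exist
by (i), one of $\sigma_1,\sigma_1^*$ exists by (iii), and Theorem \ref{thm-main} applies.
\end{proof}

\subsection{The Kanzow--Shehu iteration}

For a constant mapping $f\equiv u$ we may take $\rho=0$, so that
$K_p^0=\max\{\norm{x_0-p},\norm{u-p},\norm{p}\}$ and
\[
\Phi(k)=\sigma_1^+\bigl(\chi(2k+1)+\ceil{\ln(4K(k+1))}+2\bigr).
\]
This is the rate of asymptotic regularity in \cite[Section 4.1]{DumLeu26}. By
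Theorem \ref{thm-main} it is valid without (Q0), and it is a rate of $T$-asymptotic regularity as
soon as $\beta_n\to1$.

\subsection{The sequential averaging method}

For SAM we may take $\theta_1=\lambda_1=0$ and $\gamma_1=\sigma_2$, so that
$\chi(k)=\sigma_2(6K(k+1)-1)$. Thus (Q2$\delta_n$), one of (Q1$\delta_n$) and (Q1$^*\delta_n$), and
$\delta_n\to0$ make the corresponding $\Sigma$ a rate for both kinds of regularity. The rate of
convergence of $(\delta_n)$ that occurs in \cite[Proposition 4.4]{DumLeu26} is not required.

\section{Examples}\label{sec-examples}

The following variations on the examples of \cite[Section 5]{DumLeu26} show that removing (Q0)
admits natural new choices of parameters.

\subsection{Example 1}

Let $f$ be constant, $\rho=0$, and
\[
\alpha_n=\delta_n=\frac1{n+3},\qquad\beta_n=1-\frac3{n+3},\qquad r_n=0.
\]
The defect equals $\frac1{n+3}$, so (Q0) fails. The series of differences telescope, and we may
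take $\sigma_2(k)=\theta_1(k)=k$, $\gamma_1(k)=3k$ and $\lambda_1(k)=0$. Since
$\prod_{i=m}^{l}q_{i+1}=\frac{m+3}{l+4}$ for $l\ge m$, condition (Q1$^*\delta_n$) holds with
$\sigma_1^*(m,k)=(m+3)(k+1)$. Hence $\chi(2k+1)=36K(k+1)-3$, and Theorem \ref{thm-main} shows that
\[
\Phi^*(k)=144K^2(k+1)^2+4K(k+1)+1
\]
is a rate of both asymptotic and $T$-asymptotic regularity.

\subsection{Example 2}

Let $\rho\in[0,1)$ be arbitrary, $r^*\in X$, $P\ge J\ge b\ge\frac{3-\rho}{1-\rho}$, and
\[
\alpha_n=\frac1{n+J},\qquad\beta_n=1-\frac b{n+J},\qquad
\delta_n=\frac2{(1-\rho)(n+J)},\qquad r_n=\frac{r^*}{(n+P)^2}.
\]
For $b=\frac{3-\rho}{1-\rho}$ these are the parameters of \cite[Section 5.3]{DumLeu26}, while for
larger $b$ condition (Q0) fails. Put $C=2Kb+\norm{r^*}$ and $L=2KJ+2C$. By telescoping,
\[
\tau_n:=\sum_{i=n}^\infty c_i=K(\delta_n+\alpha_n+1-\beta_n)+\norm{r_n}\le\frac C{n+J}.
\]
Let $v_n=\norm{x_n-x_{n+1}}+\tau_n$. By \eqref{step-2}, $\norm{x_n-F_jx_n}\le v_n$ for all $j\ge n$,
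so $v_n$ bounds both $\norm{x_n-x_{n+1}}$ and $\norm{x_n-Tx_n}$. We show that
$v_n\le\frac L{n+J}$, by the induction of Sabach and Shtern \cite[Lemma 3]{SabSht17}. First,
$v_0\le2K+\frac CJ\le\frac LJ$. If the bound holds for $n$, then \eqref{step-1} gives, with $N=n+J$,
\[
v_{n+1}\le q_{n+1}v_n+(1-q_{n+1})\tau_n
\le\frac{N-1}{N+1}\cdot\frac LN+\frac2{N+1}\cdot\frac CN\le\frac L{N+1}.
\]
Therefore $k\mapsto\ceil{L(k+1)}$ is a linear rate of both asymptotic and $T$-asymptotic regularity.

\end{document}
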